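# From multi-step predictors to models of the same order: an Adamyan–Arov–Krein theorem for the worst-case simulation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ continuous, possibly nonlinear, functions of the past input of a stable single-output linear system, together with the future input, predict the output within $\varepsilon$ at every horizon and for every input bounded by one. We prove that a stable linear model of order at most $n$ then has worst-case simulation error at most $(2n+1)^2\varepsilon$. If the response settles below $\varepsilon$ in $T$ steps and then decays on that time scale, the factor is $O(n\log(2+T/n))$. For two-input systems this is optimal when $T$ is a sufficiently large constant multiple of $n$. If the $n$ functions are linear and the model order may be enlarged as a function of $n$, the optimal factor lies between $2n+1$ and $11(2n+1)$, with no settling assumption.

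## I. Problem formulation

We study a discrete time system with input $u(k)\in\mathbb R^m$ and scalar output

$$z(k)=\sum_{i\ge0}g_i^Tu(k-1-i).\tag{1}$$

Impulse responses are indexed from zero. We write $\|g\|_1$ for the sum of the absolute values of all entries of $g$, and call the part of this sum over a set of time indices the *mass* of $g$ on that set. The left shift is $(Sg)_i=g_{i+1}$. We also set $\tau_k\doteq\|S^kg\|_1$ and $\langle g,x\rangle\doteq\sum_jg_j^Tx_j$.

**Assumption 1** (Stability and input bound). $\|g\|_1<\infty$, and $\|u(k)\|_\infty\le1$ for all $k\in\mathbb Z$. ∎

The system need not have finite order. A *model of order at most $n$* is a sequence $\hat g_i^T=\hat C\hat A^i\hat B$, where $\hat A$ is a real $n\times n$ matrix with spectral radius below one. Equivalently, the $m$ components of $\hat g$ lie in a common $S$-invariant space of summable sequences of dimension at most $n$. To obtain a realization, take $\hat A=S$ on that space and let $\hat C$ evaluate at index zero.

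When system and model are driven by the same input from the remote past, the worst-case simulation error is $\|g-\hat g\|_1$. Any other initialization of the model adds a vanishing transient. The best error at order $n$ is

$$E_n\doteq\inf\{\|g-\hat g\|_1:\ \hat g\text{ is a model of order at most }n\}.$$

Lauricella and Fagiano [1], [2] choose the order of a simulation model by examining the errors of separate predictors, one for each horizon. Such predictors can be fitted by linear programming [3], but they need not come from any common model. We ask what their accuracy implies about $E_n$, and we do so for a much larger class of predictors.

Collect the past input in $x_j\doteq u(k-j)$, $j\ge0$. Then $x$ ranges over the unit ball $\mathbb X$ of the supremum norm, and

$$z(k+p)=(Hx)_{p-1}+\sum_{i=0}^{p-2}g_i^Tu(k+p-1-i),\qquad (Hx)_i\doteq\langle S^ig,x\rangle,$$

where $H$ is the Hankel operator. A *predictor with memory $n$* has the form

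$$\hat z(k+p)=F_p\big(\phi(x),u(k+1),\dots,u(k+p-1)\big),\qquad p\ge1,\tag{2}$$

where $\phi:\mathbb X\to\mathbb R^n$ is continuous in the supremum norm. The functions $F_p$ are arbitrary and unrelated to each other. Continuity of $\phi$ prevents the whole past from being encoded in one real number. The *error* of (2) is the supremum of $|z(k+p)-\hat z(k+p)|$ over all inputs and horizons.

Let $\delta_n$ be the infimum of this error. Let $\delta_n^L$ be the infimum over *linear* memories, whose components are $\langle\psi_l,x\rangle$ with $\|\psi_l\|_1<\infty$. The state of a model is a linear memory, so

$$\delta_n\le\delta_n^L\le E_n.$$

**Problem 1.** Under Assumption 1:

a) decide whether $E_n$ is bounded by $\delta_n$ times a factor that depends only on $n$;

b) determine how fast such a factor must grow. ∎

## II. Multi-step predictors and model order

### A. Preliminary results

Let (2) have error at most $\varepsilon$, and set the future input to zero. If two opposite pasts give the same memory, one prediction must serve both. Hence

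$$\phi(x)=\phi(-x)\ \Longrightarrow\ |\langle S^ig,x\rangle|\le\varepsilon\quad\forall i\ge0.\tag{3}$$

For a linear memory put $Y=\operatorname{span}\{\psi_l\}$. Applying (3) to all $x\in\mathbb X$ that annihilate $Y$ gives, by duality,

$$\operatorname{dist}_{\ell_1}(S^ig,Y)\le\varepsilon\quad\forall i\ge0.\tag{4}$$

Conversely, any $Y$ of dimension at most $n$ satisfying (4) gives $\delta_n^L\le\varepsilon$. Thus $\delta_n^L$ is the distance from $H$ to the matrices of rank at most $n$ in the $\ell_\infty$-induced norm. Likewise, $E_n$ is the distance to the *Hankel* matrices of rank at most $n$.

In the $\ell_2$-induced norm these two distances coincide. This is the Adamyan–Arov–Krein (AAK) theorem [4], [5]. Its interpretation in terms of widths is discussed in [6], and a version for frequency-domain $L^p$ norms is proved in [7]. For the $\ell_1$ error, the classical upper bounds involve the sum of all discarded Hankel singular values [8]. That sum can exceed $E_n$ by any factor, as a long pure delay shows. Single-step and multi-step predictors are compared statistically in [9]. The relation between approximating subspaces and invariant ones is studied for group representations in [10]. We are not aware of a published answer to Problem 1.

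Our proofs use several known ideas:

- spheres of Blaschke products combined with the Borsuk–Ulam theorem [11], [7];
- the antipodal argument for continuous encoders [12];
- the peak gain inequality of Boyd and Doyle [13];
- dilation as a way to bound $\ell_1$ norms [14];
- a coefficient estimate of Szehr and Zarouf, and its use by duality [15];
- Maurey's sampling method [16].

### B. New results on the simulation error

The next assumption is used only where stated.

**Assumption 2** (Settling time at level $\varepsilon$). For an integer $T\ge1$, one has $\tau_k\le\varepsilon\, e^{2-2k/T}$ for all $k\ge T$. ∎

If $\|g_k\|_1\le L\rho^k$ with $0<\rho<1$, as in [1], and $\varepsilon>0$, then Assumption 2 holds with

$$T=\left\lceil\frac{1}{\ln(1/\rho)}\max\left\{2,\ \ln\frac{L}{(1-\rho)\varepsilon}\right\}\right\rceil.\tag{5}$$

**Theorem 1.** Let Assumption 1 hold, and let a predictor with memory $n\ge1$ have error at most $\varepsilon$. Then:

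1) There is a model $\hat g$ of order at most $n$ with $\|g-\hat g\|_1\le(2n+1)^2\varepsilon$. In particular,
$$\delta_n\le E_n\le(2n+1)^2\,\delta_n.$$

2) If Assumption 2 also holds, there is a model of order at most $n$, with all poles of modulus below $e^{-1/T}$, such that
$$\|g-\hat g\|_1\le6n\big(2+\ln(1+T/n)\big)\,\varepsilon.$$

All proofs are collected in the Appendix.

**Remark 1** (Scope of the bound). Claim 1) answers Problem 1a) with no increase in order. Its constant does not depend on the true order, the gain, the decay rate or the number of inputs. A system with several outputs can be treated one output at a time, as in [2], in which case the orders add. ∎

For linear memories, a linear or nearly linear factor holds without Assumption 2, provided that the order is enlarged.

**Theorem 2.** Let Assumption 1 hold, and let a predictor with linear memory $n\ge1$ have error at most $\varepsilon$, where $\varepsilon>0$. Then:

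1) There is a model of order at most $Cn^{28}$, with $C$ an absolute constant, whose simulation error is at most $30\,n\log_2(2n+2)\,\varepsilon$.

2) There is a model of order at most $M(n)$, a number depending only on $n$, whose simulation error is at most $11(2n+1)\varepsilon$.

These orders are not meant to be practical. The purpose of Theorem 2 is to locate the optimal factor, together with the lower bounds of Section IV.

## III. Order selection and models with guaranteed simulation error

### A. What the multi-step errors certify

In this section $m=1$, and we measure $y(k)=z(k)+d(k)$ with $|d(k)|\le\bar d_0$. The regressor of order $o\ge1$ in [1] is

$$\varphi_p(k)=[\,y(k)\ \cdots\ y(k-o+1)\ \ u(k+p-1)\ \cdots\ u(k-o+1)\,]^T.$$

Define

$$\lambda_p(o)\doteq\min_\theta\ \sup_{u,d}\ |z(k+p)-\varphi_p(k)^T\theta|,\qquad\bar\lambda(o)\doteq\sup_{p\ge1}\lambda_p(o).$$

The first quantity is the $\lambda_p$ of [1] for inputs in $[-1,1]$ and the correct disturbance bound. It is the limit of the linear programming estimates as the data become fully informative [1], [3].

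**Corollary 1.** Under Assumption 1 with $m=1$, for every $o\ge1$,

$$\lambda_p(o)\le\tau_{p+o-1},\qquad\delta_o^L\le\bar\lambda(o),\qquad E_o\le(2o+1)^2\,\bar\lambda(o).$$

**Remark 2** (On order estimation). Remark 3 of [1] and Remark 2 of [2] state that $\lambda_p(o)$ has a nonzero limit when $o$ is below the true order. The first inequality shows that the limit is zero for every $o$. The third inequality gives a valid replacement: insufficient order always shows in the *largest* error over the horizons. ∎

### B. A computable model

The proof of Theorem 1 is not constructive. For one input, a factor $O(n^2)$ is also attained by standard computations.

**Procedure 1** (Model of order $n$ from one long-horizon predictor).

1) Take a predictor $\varphi_p(k)^T\theta$, and a number $\eta$ that bounds its worst-case error plus $\tau_p$.

2) For $i<p$, let $\tilde g_i$ be its coefficient of $u(k+p-1-i)$. Set $\tilde g_i=0$ for $i\ge p$.

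3) Return an optimal Hankel-norm approximant $\hat g$ of $\tilde g$ of order at most $n$ [5].

**Corollary 2.** Under Assumption 1 with $m=1$, Procedure 1 gives

$$\|g-\hat g\|_1\le\eta+(2n+1)(10n+1)(\delta_n+\eta).$$

Both corollaries concern true worst-case errors. As in [1], using them with a finite record requires valid upper bounds on those errors.

## IV. Worst-case examples

**Theorem 3.**

1) There is an absolute constant $C$ with the following property. For every $n\ge1$ there are $\varepsilon>0$ and a two-input system of order at most $n+1$, with poles in $\{0,1/2\}$, such that:
   - a predictor with linear memory $n$ has error at most $\varepsilon$;
   - Assumption 2 holds with $T\le Cn$;
   - $E_n\ge n\varepsilon/C$.

2) For all integers $n,M\ge1$ and every $\gamma<2n+1$, there is a single-input finite impulse response system with $E_M>\gamma\,\delta_n^L$.

By claim 1), the factor in claim 2) of Theorem 1 is optimal up to a constant when $T$ is a sufficiently large constant multiple of $n$. It is optimal up to the logarithm for all larger $T$.

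By claim 2), the AAK equality fails for the simulation error, and no enlargement of the order that depends only on $n$ restores it. The factor in claim 2) of Theorem 2 is therefore optimal up to the constant $11$.

## V. Conclusions

For stable single-output linear systems, stable linear models of order $n$ are within a factor $(2n+1)^2$ of every predictor with $n$ continuous memory variables. The optimal factor is $\Theta(n)$ in two settings. The first is equal order, for multi-input systems with settling time proportional to $n$. The second is arbitrary settling time, with linear memory and enlarged order. For equal order and unrestricted settling time, we have shown only that the optimal factor lies between $2n+1$ and $(2n+1)^2$.

## Appendix

We identify a scalar sequence $f$ with the function $f(\zeta)=\sum_kf_k\zeta^k$, and write $*$ for convolution.

### All-pass filters

If the matrix $(f_{i+j})$ has rank at most $n$ and $\ell_2$-induced norm at most $\sigma$, then [13]

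$$\|f\|_1\le2n\sigma.\tag{6}$$

Indeed, the absolute sums of its diagonal and of its first superdiagonal are each bounded by its nuclear norm, which is at most $n\sigma$.

Let $b$ be a real Blaschke product of degree at most $n$, where the constants $\pm1$ are allowed. Convolution with $b$ is an isometry of $\ell_2$, with adjoint $\sum_kb_kS^k$. The kernel of the adjoint is the model space

$$\mathcal K_b=\{P/Q:\ \deg P<\deg b\},\qquad Q(\zeta)=\prod_a(1-\bar a\zeta),$$

where $a$ runs over the zeros of $b$. This space is $S$-invariant, has dimension $\deg b$, and consists of summable sequences. Applying the adjoint shows that, for every summable scalar $f$,

$$f-b*\sum_kb_kS^kf\ \in\ \mathcal K_b.\tag{7}$$

Moreover,

$$\sum_kb_k^2=1,\qquad\sum_kkb_k^2\le n,\qquad\|b\|_1\le2n+1.\tag{8}$$

The first relation is Parseval's identity. The second sum equals the winding number of $b$, which is its degree. For the third, the matrix $(b_{i+j+1})$ has norm at most $\sup_{|\zeta|=1}|b|=1$. Its columns $S^{j+1}b$ lie in $\mathcal K_b$, because the translates of $b$ are orthogonal. So (6) gives $\|Sb\|_1\le2n$, and $|b_0|\le1$.

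**Lemma 1.** There is an odd map $s\mapsto b^s$ from the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ to the real Blaschke products of degree at most $n$, such that each coefficient is continuous in $s$.

*Proof.* For $n=0$ take $b^s=s$. For $s=(s_0,s')\in\mathbb S^n$, put $b^s=s_0$ if $s'=0$. Otherwise put

$$b^s(\zeta)=\frac{s_0+\zeta c(\zeta)}{1+s_0\zeta c(\zeta)},\qquad c=b^{s'/\|s'\|_2}.$$

By induction, this is a Blaschke product of degree at most $n$, and it is odd in $s$. Where $s'\ne0$, it is continuous in $s$, locally uniformly in the unit disc. Continuity at $s'=0$ follows from

$$|b^s(\zeta)-s_0|\le(1-s_0^2)/(1-|\zeta|).$$

Locally uniform convergence implies convergence of each coefficient. ∎

### Proof of Theorem 1

We treat both claims together. For claim 1), set $r=1$, $c=1$ and $\omega_k=1$. For claim 2), set $r=e^{-1/T}$, $c=e$ and $\omega_k=\min\{1,e^{1-k/T}\}$. In both cases $(r^{-k}g_k)_k$ is summable, $r^{-k}\tau_k\to0$, and

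$$r^k\le\omega_k,\qquad r^{-k}\min\{\varepsilon,\tau_k\}\le c\,\varepsilon\,\omega_k.\tag{9}$$

Define

$$\beta\doteq\sup_{s\in\mathbb S^n}\sum_k|b^s_k|\,\omega_k,\qquad w(s)\doteq\sum_kb_k^s\,r^{-k}S^kg.$$

By (8), the terms of $w(s)$ with $k\ge N$ have total norm at most $(2n+1)\sup_{k\ge N}r^{-k}\tau_k$. The series therefore converges uniformly, and $w:\mathbb S^n\to\ell_1$ is odd and continuous.

*Step 1: one filter nearly annihilates $g$.* For $\nu\in\mathbb N$, let $x^\nu(s)\in\mathbb X$ be obtained by clipping each entry of $\nu w(s)$ to $[-1,1]$. This map is odd and continuous. By the Borsuk–Ulam theorem applied to $\phi\circ x^\nu$, there is $s_\nu$ such that $x=x^\nu(s_\nu)$ satisfies $\phi(x)=\phi(-x)$.

By (3), $|\langle S^kg,x\rangle|\le\min\{\varepsilon,\tau_k\}$ for every $k$. With (9), this gives

$$\langle w(s_\nu),x^\nu(s_\nu)\rangle\le c\beta\varepsilon.$$

As $\nu$ grows, the continuous functions $\langle w(s),x^\nu(s)\rangle$ increase to the continuous function $\|w(s)\|_1$. By Dini's theorem the convergence is uniform. Hence some $s$ satisfies

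$$\|w(s)\|_1\le c\beta\varepsilon.\tag{10}$$

Fix this $s$, and write $b=b^s$ and $w=w(s)$.

*Step 2: the filter defines a model.* Put

$$\hat g\doteq g-(r^kb_k)_k*w.$$

With $f_j=r^{-j}g_j$ we have $r^{-j}w_j=\sum_kb_kf_{j+k}$, and so

$$(r^{-j}\hat g_j)_j=f-b*\sum_kb_kS^kf.$$

By (7), every component of this sequence lies in the same space $\mathcal K_b$. Thus $\hat g$ has a realization with $\hat A=rS|_{\mathcal K_b}$. Its order is at most $n$, and its poles have modulus below $r$. By (9) and (10),

$$\|g-\hat g\|_1\le\beta\|w\|_1\le c\beta^2\varepsilon.$$

*Proof of claim 1).* Here $c=1$, and $\beta\le2n+1$ by (8).

*Proof of claim 2).* By (8), $\sum_k(n+k)(b^s_k)^2\le2n$ for every $s$. The Cauchy–Schwarz inequality gives

$$\beta^2\le2n\sum_k\frac{\omega_k^2}{n+k}\le2n\left(\frac1n+\ln\Big(1+\frac Tn\Big)+\frac{1+T/2}{n+T}\right)\le2n\big(2+\ln(1+T/n)\big).$$

Here we split the sum at $k=T$ and used $(1-e^{-2/T})^{-1}\le1+T/2$. The claim follows since $2e<6$. ∎

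### Two lemmas on time scales

Both lemmas concern an $\mathbb R^m$-valued sequence $h$ such that, for some $\varepsilon>0$, integers $q\ge1$ and $A\ge2$, and a subspace $Y\subset\ell_1$,

$$\|h\|_1\le A\varepsilon,\qquad\dim Y\le q,\qquad\operatorname{dist}_{\ell_1}(S^ph,Y)\le\varepsilon\quad\forall p\ge0.\tag{11}$$

Choose $h^p\in Y$ within $\varepsilon$ of $S^ph$. Then $\|h^p\|_1\le(A+1)\varepsilon$. A *$K$-window* is an interval of integers contained in $[t,Kt)$ for some integer $t\ge1$.

We use the standard volume bound: in a normed space of dimension at most $q$, a ball of radius $(A+1)\varepsilon$ contains at most $(A+2)^q$ points at mutual distances above $2\varepsilon$.

**Lemma 2.** Let (11) hold, and set $J=1+q\log_2(A+2)$.

1) There are at most $J$ disjoint $(A+1)$-windows such that $h$ has mass at most $3J\varepsilon$ on the remaining positive indices.

2) There are at most $q+1$ disjoint $K$-windows, with $K$ depending only on $q$ and $A$, such that $h$ has mass at most $8(q+1)\varepsilon$ on the remaining positive indices.

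*Proof of claim 1).* Start with $t_1=1$. Given $t_i$, one of the $A$ disjoint intervals $[at_i,(a+1)t_i)$, $a=1,\dots,A$, has mass at most $\varepsilon$. Write it as $[r_i,r_i+t_i)$, and take the window $[t_i,r_i+t_i)$. Let $t_{i+1}$ be the first index for which the mass on $[r_i+t_i,t_{i+1}]$ exceeds $3\varepsilon$, and stop if there is none. The gap after each window has mass at most $3\varepsilon$, so it remains to count the windows.

Suppose $t_{l+1}$ exists. For $i\le l$, set $x^i_j=\operatorname{sign}h_{r_i+j}$ entrywise when $t_i\le j\le t_{i+1}-r_i$, and zero otherwise. These sequences are supported in the disjoint intervals $[t_i,t_{i+1})$. So $x^\sigma=\sum_i\sigma_ix^i$ belongs to $\mathbb X$ for every $\sigma\in\{\pm1\}^l$.

Let $i$ be the last position at which $\sigma$ and $\sigma'$ differ. The earlier sequences are supported below $t_i$, where $S^{r_i}h$ has mass at most $\varepsilon$. Hence

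$$|\langle S^{r_i}h,\,x^\sigma-x^{\sigma'}\rangle|>6\varepsilon-2\varepsilon=4\varepsilon.$$

The $2^l$ vectors $(\langle h^{r_i},x^\sigma\rangle)_{i\le l}$ are therefore more than $2\varepsilon$ apart in the supremum norm. They have norm at most $(A+1)\varepsilon$ and lie in a subspace of dimension at most $q$. Thus $2^l\le(A+2)^q$, and there are at most $J$ windows.

*Proof of claim 2).* Put $Q=(A+2)^q$ and $R=Q+1$. By the volume bound in $Y$, among any $R$ shifts of $h$ there are two within $4\varepsilon$ of each other.

Start with $t_1=1$. Given $t_i$, one of the intervals $[R^at_i,R^{a+1}t_i)$, $a=1,\dots,A$, has mass at most $\varepsilon$. Write it as $[r_i,Rr_i)$, and take the window $[t_i,Rr_i)$, so that $K=R^{A+1}$. Let $t_{i+1}$ be the first index for which the mass on $[Rr_i,t_{i+1}]$ exceeds $8\varepsilon$, and stop if there is none. It suffices to show that $t_{q+2}$ does not exist.

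Suppose it does. For each $i\le q+1$, choose $0\le a<a'\le Q$ with $\|S^{ar_{i+1}}h-S^{a'r_{i+1}}h\|_1\le4\varepsilon$, and set

$$v^i=S^{r_i}h-S^{r_i+(a'-a)r_{i+1}}h,\qquad I_i=[Qr_i,\,Qr_{i+1}).$$

Since $r_{i+1}>t_{i+1}\ge Rr_i$, the following hold:

- The first term of $v^i$ has mass at most $\varepsilon$ on $[0,Qr_i)$, and more than $8\varepsilon$ on $[Qr_i,r_{i+1}-r_i)$.
- The second term has mass at most $\varepsilon$ on $[0,r_{i+1}-r_i)$, because these entries of $h$ come from $[r_{i+1},Rr_{i+1})$.
- By the choice of $a$ and $a'$, $v^i$ has mass at most $4\varepsilon$ on $[Qr_{i+1},\infty)$.

So the mass of $v^i$ on $I_i$ exceeds its mass elsewhere by more than $2\varepsilon$. The $I_i$ are disjoint, and hence $\|\sum_ic_iv^i\|_1>2\varepsilon$ whenever $\sum_i|c_i|=1$.

On the other hand, each $v^i$ is within $2\varepsilon$ of an element of $Y$, and $q+1$ elements of $Y$ are linearly dependent. A normalized dependence gives $\|\sum_ic_iv^i\|_1\le2\varepsilon$, a contradiction. ∎

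**Lemma 3.** Let (11) hold, let $K\ge2$ be an integer, and set $N=36K^2(qA)^3$. For every $K$-window $W$, there is a model of order at most $4N^2$ within $3\varepsilon$ of $h\mathbf 1_W$ in $\ell_1$.

*Proof.* Let $W\subset[t,Kt)$. Take an Auerbach basis $(\psi_i)$ of $Y$, so that the basis vectors and the coordinate functionals all have norm one. Then $h^p=\sum_i\alpha_i(p)\psi_i$ with $|\alpha_i(p)|\le2A\varepsilon$. Let $a_i$ be the scalar sequence equal to $\alpha_i(p)/t$ for $p<t$, and zero afterwards. It satisfies

$$\sum_i\|a_i\|_2^2\le4qA^2\varepsilon^2/t.$$

*Step 1: smoothing.* Fix one input channel, and let $h$, $h^p$, $\psi_i$ denote the components in that channel. Put $\mu=\sum_i\|\psi_i\|_1$. The sum of $\mu$ over the channels is at most $q$.

The set $D=\{j:\sum_i|\psi_{i,j}|>A\mu/t\}$ has at most $t/A$ elements. Let $\psi_i'$ be $\psi_i$ with its entries in $D$ set to zero. Then $\sum_i\|\psi'_i\|_2^2\le A\mu^2/t$.

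Define $f=\sum_ia_i*\psi'_i$. For $j\ge t$, the numbers $h_j$ and $f_j$ are the averages over $p<t$ of $(S^ph)_{j-p}$ and of $(h^p\mathbf 1_{D^c})_{j-p}$, respectively. Therefore

$$\sum_{j\ge t}|h_j-f_j|\le\frac1t\sum_{p<t}\|S^ph-h^p\|_1+\frac{|D|}t\|h\|_1.$$

Summed over the channels, the right side is at most $2\varepsilon$.

*Step 2: sampling frequencies.* If all $a_i$ vanish, the zero model suffices. Otherwise, draw $\zeta$ on the unit circle with density

$$\pi(\zeta)=\sum_i|a_i(\zeta)|^2\Big/\sum_i\|a_i\|_2^2$$

with respect to normalized arc length. This density is the same for all channels. Put $Z_j=\operatorname{Re}(f(\zeta)\zeta^{-j})/\pi(\zeta)$. Then $\mathbb EZ_j=f_j$, and by the Cauchy–Schwarz inequality

$$\mathbb EZ_j^2\le\sum_i\|a_i\|_2^2\ \sum_i\|\psi_i'\|_2^2\le V^2,\qquad V\doteq2\sqrt q\,A^{3/2}\varepsilon\mu/t.$$

Let $P$ be the average of $N$ independent copies of $Z$, with the same draws in all channels. Then $\mathbb E|P_j|\le V$ and $\mathbb E|P_j-f_j|\le V/\sqrt N$.

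*Step 3: approximating the window.* For every integer $l\ge1$, the sequence $\mathbf 1_{[0,l)}$ is within $l/\sqrt N$ of a scalar model of order at most $N$. This is immediate if $l\le N$. Otherwise, let $X$ be a sum of $N$ independent geometric variables on $\{1,2,\dots\}$, each of mean $l/N$. The sequence $\Pr(X>j)$ is the survival probability of a Markov chain with $N$ transient states, so it is a model of order at most $N$. Its distance from $\mathbf 1_{[0,l)}$ is $\mathbb E|X-l|\le l/\sqrt N$.

Subtracting two such models gives $\chi$, of order at most $2N$, with $\|\chi-\mathbf 1_W\|_1\le2Kt/\sqrt N$. For the entrywise product $\chi P$ we obtain, in each channel,

$$\mathbb E\|\chi P-f\mathbf 1_W\|_1\le3KtV/\sqrt N.$$

The sum over the channels is at most $6K(qA)^{3/2}\varepsilon/\sqrt N=\varepsilon$, so some draw has total error at most $\varepsilon$. All components of $P$ lie in a common $S$-invariant space of dimension at most $2N$. Hence $\chi P$ is a model of order at most $4N^2$. Adding the error of Step 1 completes the proof. ∎

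### Proof of Theorem 2

Take $\hat g$ from claim 1) of Theorem 1, and put $h=g-\hat g$. By the Cayley–Hamilton theorem, the shifts of $\hat g$ span a space of dimension at most $n$. Together with (4), this shows that $h$ satisfies (11) with $q=2n$ and $A=(2n+1)^2$.

Take the windows from either claim of Lemma 2. Add to $\hat g$ the single sample $h_0$, which is a model of order at most one, and the model of Lemma 3 for each window.

*Proof of claim 1).* With the first family of windows, the error is at most $6J\varepsilon$, and $J\le5n\log_2(2n+2)$. Here $K=A+1$, so $N=O(n^{13})$. The order is at most $n+1+4JN^2=O(n^{28})$.

*Proof of claim 2).* With the second family, the error is at most $(8+3)(2n+1)\varepsilon$. The numbers $K$ and $N$, and hence the order, are bounded in terms of $n$ alone. ∎

### Proof of Corollary 1

Use zero output coefficients and the input coefficients $g_0,\dots,g_{p+o-2}$. The resulting error is $\tau_{p+o-1}$, which gives the first inequality.

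Next set $d=0$ and $u(j)=0$ for $j>k-o$, and let $x$ be the past input at time $k-o$. The output entries of $\varphi_p(k)$ are then $(Hx)_0,\dots,(Hx)_{o-1}$, its input entries vanish, and $z(k+p)=(Hx)_{o+p-1}$. So these $o$ linear functionals predict every entry of $Hx$ within $\bar\lambda(o)$. This proves the second inequality. The third follows from Theorem 1. ∎

### Proof of Corollary 2

Take $d=0$ and inputs that vanish before time $k$. This shows that $\sum_{i<p}|g_i-\tilde g_i|$ is at most the worst-case error of the predictor. Hence $\|g-\tilde g\|_1\le\eta$.

For every $\varepsilon>\delta_n+\eta$, the system $\tilde g$ has a predictor with memory $n$ and error at most $\varepsilon$. The proof of claim 1) of Theorem 1 gives a model $g'$ of order at most $n$ with

$$\tilde g-g'=b*w,\qquad\|w\|_1\le(2n+1)\varepsilon.$$

Since $|b|=1$ on the unit circle, the Hankel norm of $\tilde g-g'$ is at most $(2n+1)\varepsilon$. By optimality, the same holds for $\tilde g-\hat g$. The Hankel matrix of $g'-\hat g$ thus has rank at most $2n$ and norm at most $2(2n+1)\varepsilon$. By (6),

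$$\|g-\hat g\|_1\le\eta+(2n+1)^2\varepsilon+8n(2n+1)\varepsilon.$$

Let $\varepsilon$ decrease to $\delta_n+\eta$. ∎

### Proof of Theorem 3

*Proof of claim 1).* Define

$$b(\zeta)=\Big(\frac{\zeta-1/2}{1-\zeta/2}\Big)^n,\qquad v(\zeta)=\frac{\zeta^{n-1}}{(1-\zeta/2)^n},\qquad\xi(\zeta)=(1-\zeta^2)\,b(\zeta).$$

Szehr and Zarouf [15, Lemma 1] prove that $\sup_k|\xi_k|\le c_0/\sqrt n$ for an absolute constant $c_0$, which we take to be at least one. Set

$$\varepsilon=c_0/\sqrt n,\qquad\Lambda=2^{n+4}c_0n^2,\qquad g=(\Lambda v,\ b).$$

Both $v$ and $Sb$ belong to $\mathcal K_b$. So $g$ has order at most $n+1$, with poles in $\{0,1/2\}$. Cauchy's estimate on $|\zeta|=3/2$ gives $\|g_k\|_1\le(\Lambda6^n+8^n)(2/3)^k$, and (5) gives $T=O(n)$.

We first construct the predictor. Let $a\in[-1,1]$ be the second component of $x_0$. Every column of $H$ other than $b$ lies in $\mathcal K_b$, and therefore

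$$\kappa(x)\doteq Hx-a\,(b-S^2b)\in\mathcal K_b.$$

An element of $\mathcal K_b$ is determined by its first $n$ entries, so $\kappa(x)$ can be stored in a linear memory of dimension $n$. It predicts $Hx$ within $\sup_k|b_k-b_{k+2}|=\sup_k|\xi_{k+2}|\le\varepsilon$.

For the lower bound, note that $\xi$ is orthogonal to $\mathcal K_b$ and that $\langle b,\xi\rangle=1$. Hence

$$\operatorname{dist}_{\ell_1}(b,\mathcal K_b)\ge1/\varepsilon.\tag{12}$$

Also, $(1-\zeta/2)^n\sum_{i<n}c_iS^iv=\sum_{i<n}c_i\zeta^{n-1-i}$, which gives

$$\Big\|\sum_{i<n}c_iS^iv\Big\|_1\ge2^{-n}\|c\|_1.$$

Suppose that a model $(\Lambda\hat v,\hat b)$ of order at most $n$ has error below $1/(2\varepsilon)$, a number not exceeding $n$. Then $\|v-\hat v\|_1\le n/\Lambda\le2^{-n-1}$, and so

$$\Big\|\sum_{i<n}c_iS^i\hat v\Big\|_1\ge2^{-n-1}\|c\|_1.$$

These $n$ shifts of $\hat v$ are independent, so they span the invariant space of the model. Write $\hat b=\sum_{i<n}c_iS^i\hat v$. By (8), $\|\hat b\|_1\le3n+1\le4n$, and hence $\|c\|_1\le2^{n+3}n$.

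Replacing $\hat v$ by $v$ in this sum gives an element of $\mathcal K_b$. Its distance from $\hat b$ is at most

$$2^{n+3}n^2/\Lambda=1/(2c_0)\le1/(2\varepsilon).$$

This contradicts (12). Therefore $E_n\ge1/(2\varepsilon)=n\varepsilon/(2c_0^2)$.

*Proof of claim 2).* Let $g_k=1/(k+1)$ for $k<N$, and $g_k=0$ afterwards. Put $G=\|g\|_1$, which tends to infinity with $N$.

Since $g$ is nonnegative and nonincreasing, $\|S^ig-S^jg\|_1=|\tau_i-\tau_j|$. The numbers $\tau_i$ decrease from $G$ to zero in steps of at most one. For $l=1,\dots,n$, choose $i_l$ with $\tau_{i_l}$ within one of $2lG/(2n+1)$. Every shift of $g$ is then within $G/(2n+1)+1$ of zero or of some $S^{i_l}g$. By the converse of (4),

$$\delta_n^L\le\frac G{2n+1}+1.$$

Let $\hat g$ be a model of order at most $M$. If $\|\hat g\|_1>2G$, its error exceeds $G$. Otherwise $h=\hat g$ satisfies (11) with $\varepsilon=1$, $q=M$ and $A=\lceil2G\rceil$.

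Apply claim 1) of Lemma 2 to $\hat g$. The mass of $g$ on any $(A+1)$-window is at most $\ln(A+1)$. Comparing $g$ and $\hat g$ on the positive indices outside the windows gives

$$\|g-\hat g\|_1\ge G-1-\big(1+M\log_2(A+2)\big)\big(3+\ln(A+1)\big).$$

For fixed $M$, it follows that $E_M\ge G-O(\ln^2G)$. Hence $E_M>\gamma\,\delta_n^L$ for all large $N$. ∎
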